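# A Short Proof of Stability for MPC with Learning-Based Parameter Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust Model Predictive Control (MPC) scheme can be tuned by a learning algorithm while it controls a system. Gros and Zanon showed that, if the parameters converge linearly, the closed loop is asymptotically stable in the joint state-parameter space. Their proof builds a weighted Lyapunov function on that space. This paper gives a direct proof. Once the parameters are confined to a ball, the value function satisfies the decrease inequality of a fixed robust MPC scheme with a larger offset, and iterating that inequality gives both stability and convergence. The argument needs no auxiliary Lyapunov function, no separate treatment of the update instants, and no rate of convergence. Two examples show how the conclusion must be read when the scheme is discontinuous.

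## 1 Introduction

Robust MPC generates policies that respect constraints and stabilize a system despite bounded disturbances [6]. Its performance depends on parameters in the cost, model and constraints, which Reinforcement Learning (RL) can adjust from data [1]. The RL steps can be restricted so that each resulting policy is safe and stable [10]. However, switching among stable policies need not give a stable closed loop.

The main stability result of Gros and Zanon [2, Theorem 5] addresses this issue. Its proof adds a multiple $\zeta$ of the parameter error to the MPC value function. It examines this sum between updates and across updates, for states outside a moving level set. It then selects $\zeta$ so that the linear contraction of the parameters compensates every jump of the value function. We know of no other proof of that theorem.

This paper shows that the jumps need no compensation, because they can be absorbed in the offset that robust MPC already has for the disturbances. The tools are classical. The geometric estimate is the usual one for a fixed robust MPC scheme [6, Section 3.4]. Restarting an estimate once a perturbation has become small is the standard argument for cascades and for Input-to-State Stability (ISS) [3,8,9]. Parameter changes are treated as perturbations in adaptive MPC as well, see, e.g., [4,5]. The closest precedent is [2, Theorem 6], where a perturbed decrease inequality yields ISS as a weaker alternative to joint stability. Our contribution is to observe that an inequality of this kind proves the joint stability theorem itself. None of these results is invoked in our proofs.

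Section 2 describes the setting. Section 3 states and proves the theorem, Section 4 gives two examples, and Section 5 concludes.

## 2 Background

We use the setting of [2]. A parameter $\theta$ defines a robust MPC scheme with policy $\pi_\theta$ and value function $\hat V_\theta$. The scheme is feasible on a subset $\mathcal X^0_\theta$ of the safe set $\mathcal X\subseteq\mathbb R^n$, and $\hat V_\theta=+\infty$ elsewhere. Its model assigns to a state $s$ and an action $a$ a set $\mathbb D_\theta(s,a)$ of possible successors. A constant $\gamma\in(0,1)$ is fixed throughout.

**Definition 1.** A parameter $\theta$ is *admissible*, with offset $\delta_\theta\ge0$, if for all $s\in\mathcal X^0_\theta$ and $s_+\in\mathbb D_\theta(s,\pi_\theta(s))$,

$$
s_+\in\mathcal X^0_\theta,\qquad \hat V_\theta(s_+)\le\gamma\hat V_\theta(s)+\delta_\theta. \tag{1}
$$

Its level set is $\mathbb L_\theta=\{s\mid \hat V_\theta(s)\le\delta_\theta/(1-\gamma)\}$.

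Both RL steps of [2] impose admissibility as a constraint, and so does the RL problem, whose solution we denote by $\theta_\star$. We need nothing else about how the iterates $\theta_0,\theta_1,\dots$ are computed. Let $\Theta$ be any set of admissible parameters containing the iterates and $\theta_\star$.

### 2.1 Parameter Updates

Each $\theta_p$ is used in turn for a finite, positive number of sampling instants. We write $\theta(i)$ for the parameter in use at time $i$, so that $a_i=\pi_{\theta(i)}(s_i)$. An update taking effect at time $i+1$ must satisfy one of the two conditions of [2]:

$$
s_{i+1}\in\mathcal X^0_{\theta(i+1)}\qquad\text{or}\qquad \mathbb D_{\theta(i+1)}(s_i,a_i)\subseteq\mathcal X^0_{\theta(i+1)}. \tag{2}
$$

As in [2], the guarantees are conditional on the models covering the real transitions, i.e., on $s_{i+1}\in\mathbb D_{\theta_p}(s_i,a_i)$ for all $i,p$. Our statements hold for every such trajectory, and hence for the real system with at least the probability that the models are valid. On these trajectories, the second condition in (2) implies the first.

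## 3 Stability of MPC with Parameter Updates

The hypotheses are Assumptions 1.1, 3 and 4 of [2].

**Assumption 1.** The sets $\mathcal X^0_\theta$ are compact and depend continuously on $\theta$ in the Hausdorff distance.

**Assumption 2.** There is $r\in(0,1)$ such that $\|\theta_{p+1}-\theta_\star\|\le r\|\theta_p-\theta_\star\|$ for all $p$.

**Assumption 3.** There is $\alpha_V>0$ such that, for all $p$ and all $s\in\mathcal X^0_{\theta_p}\cap\mathcal X^0_{\theta_{p+1}}$,

$$
|\hat V_{\theta_{p+1}}(s)-\hat V_{\theta_p}(s)|\le\alpha_V\|\theta_{p+1}-\theta_p\|.
$$

Before stating the theorem, we define two notions that [2] leaves informal. The first is the limiting level set. We take

$$
\mathbb L_{\theta_\infty}=\{s\mid \hat V_\infty(s)\le c_\infty\},
$$

where

$$
c_\infty=\limsup_{\theta\to\theta_\star}\frac{\delta_\theta}{1-\gamma},\qquad
\hat V_\infty(s)=\liminf_{(s',\theta)\to(s,\theta_\star)}\hat V_\theta(s'). \tag{3}
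$$

The limits are over $\theta\in\Theta$ and, following the convention of [7], include the limit point itself. Thus $\mathbb L_{\theta_\infty}=\mathbb L_{\theta_\star}$ whenever, at $\theta_\star$, the offset is upper semicontinuous and the value function is jointly lower semicontinuous.

The second is the error in the joint space. As in [2], we measure the state through the value function and the parameter through its distance to $\theta_\star$:

$$
e(s,\theta)=\max\{\hat V_\theta(s)-c_\infty,\ \|\theta-\theta_\star\|\}.
$$

Corollary 1 converts this to the Euclidean distance. Along a trajectory, we abbreviate

$$
V_i=\hat V_{\theta(i)}(s_i),\qquad \Delta_i=\|\theta(i)-\theta_\star\|,\qquad e_i=e(s_i,\theta(i)).
$$

**Theorem 1.** *Let Assumptions 1–3 hold, let the parameters be admissible, and let the updates satisfy (2). Then, for every $s_0\in\mathcal X^0_{\theta_0}$, the MPC scheme remains feasible and the closed loop is asymptotically stable in the joint state-parameter space:*

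*(i) for every $\varepsilon>0$ there is $\rho>0$, independent of the trajectory and of $k$, such that $e_k\le\rho$ implies $e_i\le\varepsilon$ for all $i\ge k$;*

*(ii) $e_i\to0$ and $\operatorname{dist}(s_i,\mathbb L_{\theta_\infty})\to0$.*

**Proof.** By induction, (1) and (2) give $s_{i+1}\in\mathcal X^0_{\theta(i)}\cap\mathcal X^0_{\theta(i+1)}$ for all $i$. Assumption 3 at $s_{i+1}$ and (1) therefore yield

$$
V_{i+1}\le\gamma V_i+\delta_{\theta(i)}+\alpha_V\|\theta(i+1)-\theta(i)\|. \tag{4}
$$

For $\rho>0$, define

$$
c(\rho)=\frac{\sup\{\delta_\theta\mid\theta\in\Theta,\ \|\theta-\theta_\star\|\le\rho\}+2\alpha_V\rho}{1-\gamma},
$$

so that $c(\rho)\downarrow c_\infty$ as $\rho\downarrow0$. We may assume $c_\infty<\infty$, since otherwise both claims reduce to Assumption 2. Given $\varepsilon>0$, choose $\rho\in(0,\varepsilon]$ with $c(\rho)\le c_\infty+\varepsilon$.

Suppose that $\Delta_k\le\rho$. Then $\Delta_i\le\rho$ for all $i\ge k$, so every later parameter step has length at most $2\rho$. Hence (4) gives $V_{i+1}\le\gamma V_i+(1-\gamma)c(\rho)$, and by iteration

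$$
V_i-c(\rho)\le\gamma^{\,i-k}\big(V_k-c(\rho)\big),\qquad i\ge k. \tag{5}
$$

If $e_k\le\rho$, then (5) gives $V_i\le\max\{V_k,c(\rho)\}\le c_\infty+\varepsilon$, which proves (i).

On any trajectory $\Delta_i\to0$, so (5) holds for some $k$ and gives $\limsup_i V_i\le c_\infty+\varepsilon$. As $\varepsilon$ is arbitrary, $e_i\to0$. Finally, the states are bounded by Assumption 1, and by (3) each of their cluster points $\bar s$ satisfies $\hat V_\infty(\bar s)\le\limsup_iV_i\le c_\infty$. This proves (ii). $\square$

The following remarks relate the argument to [2].

**Remark 1.** Estimate (5) only requires the parameters to stay in a ball, and the constant $r$ does not appear in it. Claim (ii) therefore holds for every sequence $\theta_p\to\theta_\star$, however slow, and claim (i) holds whenever $\Delta_i$ is nonincreasing. The estimate also covers the noisy updates

$$
\|\theta_{p+1}-\theta_\star\|\le r\|\theta_p-\theta_\star\|+q,
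$$

mentioned without proof in [2, Remark 4]. For every $\rho>q/(1-r)$, these iterates eventually stay within $\rho$ of $\theta_\star$, so $\limsup_iV_i\le c(\rho)$.

**Remark 2.** In [2], joint stability is expressed by the decrease of $W_i=V_i+\zeta\Delta_i$ outside the current level set. Our proof does not need this property, but (4) implies it. Indeed, at an update,

$$
\|\theta(i+1)-\theta(i)\|\le(1+r)\Delta_i\le\frac{1+r}{1-r}(\Delta_i-\Delta_{i+1}),
$$

and at other times the two outer expressions vanish. For $\zeta\ge\alpha_V(1+r)/(1-r)$, the weight found in [2], we obtain $W_{i+1}-W_i\le\delta_{\theta(i)}-(1-\gamma)V_i$. This is negative when $s_i\notin\mathbb L_{\theta(i)}$.

For a scheme that is continuous at $\theta_\star$, the theorem can be stated without (3) or $e$. Call $(s,\theta)$ a *feasible pair* if $\theta\in\Theta$ and $s\in\mathcal X^0_\theta$.

**Corollary 1.** *In Theorem 1, suppose that $\delta_\theta$ is continuous at $\theta_\star$, and that $\hat V_\theta(s)$, restricted to feasible pairs, is continuous at each point of $\mathcal X^0_{\theta_\star}\times\{\theta_\star\}$. Then $\mathbb L_{\theta_\infty}=\mathbb L_{\theta_\star}$, and (i)–(ii) hold with $e$ replaced by the Euclidean distance $d$ to $\mathbb L_{\theta_\star}\times\{\theta_\star\}$.*

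**Proof.** By Assumption 1, any sequence of feasible pairs with $\theta\to\theta_\star$ is bounded, and its cluster points lie in $\mathcal X^0_{\theta_\star}\times\{\theta_\star\}$. Continuity then gives $\hat V_\infty=\hat V_{\theta_\star}$ and $c_\infty=\delta_{\theta_\star}/(1-\gamma)$, so the two level sets coincide and are closed.

At the points of $\mathcal X^0_{\theta_\star}\times\{\theta_\star\}$, the functions $e$ and $d$ are continuous and have the same zeros. Along such a sequence, therefore, $e\to0$ if and only if $d\to0$. Either limit forces $\theta\to\theta_\star$, so the equivalence holds along every sequence of feasible pairs. Each of $e,d$ is thus uniformly small when the other is small enough, and they can be exchanged in (i)–(ii). $\square$

## 4 Examples

Assumptions 1–3 allow discontinuous schemes. We show that they do not by themselves imply convergence to $\mathbb L_{\theta_\star}$ or stability in the Euclidean distance. Read in either of those ways, [2, Theorem 5] needs a continuity condition such as that of Corollary 1.

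Both examples use the exactly modelled system $s_+=a+w$, with $w$ uniform on $[-1,1]$, and $\gamma=1/2$. The MPC scheme is

$$
\min_{|u|\le5}\ g(s)+(u-\kappa)^2,\qquad s\in\mathcal X=[-20,20],
$$

with $|\kappa|\le5$. It is recursively feasible, with value function $g$ and policy $\kappa$.

### 4.1 Limiting Level Set

Let $\Theta=[-1,1]$ and $g(s)=|s|$. Set $\kappa=4+\theta$ for $\theta\ne0$, and $\kappa=0$ for $\theta=0$. Then (1) holds with $\delta_\theta=\kappa+1$.

With stage cost $\frac14\min\{a^2,(a-4)^2\}$ and discount factor $1/2$, the closed-loop cost is $\theta^2/2$, so $\theta_\star=0$. Gradient steps of size $1/2$ from $\theta_0=1/2$ give $\theta_{p+1}=\theta_p/2$, and Assumptions 1–3 hold. However, $s_i\ge3$ for all $i\ge1$, whereas $\mathbb L_{\theta_\star}=[-2,2]$. The trajectory does reach $\mathbb L_{\theta_\infty}=[-10,10]$.

### 4.2 Euclidean Stability

Let $(g(s),\kappa)=(4|s|,4)$ for $2<s<3$, and $(g(s),\kappa)=(|s|,0)$ otherwise, independently of $\theta$. Then $|s|\le g(s)\le4|s|$, and (1) holds with $\delta_\theta=1$. Indeed, $g(s_+)\le5<g(s)/2+1$ in the first case, and $g(s_+)\le1$ in the second.

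The level set is $[-2,2]$, yet states arbitrarily close to it are sent into $[3,5]$. Euclidean stability thus fails even without learning, which is why Theorem 1 measures the state through the value function.

## 5 Conclusions

The joint stability theorem of [2] follows from the single estimate (5), obtained by absorbing the parameter updates in the offset of the robust MPC decrease inequality. The same estimate shows that linear convergence of the learning algorithm is unnecessary, and bounds the value function when the parameters only approach a neighborhood of the optimum.
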